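# Markov chains with random observation times: how dominant must the diagonal be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the transition matrix of an $S$-state Markov chain from $N$ independent paths whose observation gaps lie in a fixed finite set not containing 1. Let $d$ be the greatest common divisor of the gaps, and let $S\ge 8\max(d,2)$. The class of matrices with diagonal entries at least $\alpha$ is identifiable above the threshold $\alpha_*=1/\{1+\sin(\pi/\max(d,2))\}$, and not below it. At the threshold, it is identifiable if and only if $d\neq6$. For $d\ne 6$ and $\alpha$ bounded away from 1, we find the exact order of the modulus of continuity in total variation, with constants free of $S$. If, moreover, the two shortest gaps are $g-1\ge5$ and $g$, the design is balanced and $N\ge S^2$, we find the minimax rate jointly in $N$, $S$ and $\alpha$. At $\alpha=1/2$ it is $(S^2/N)^{1/(2g-1)}+(S\log S/N)^{1/(2g)}$.

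## 1 Introduction

When a Markov chain is inspected only occasionally, the data describe some powers $P^\ell$ of its transition matrix, and the one-step matrix $P$ has to be reconstructed from them. Müller, Schick and Wefelmeyer (2008) discuss which observation patterns identify the transition law. Barsotti et al. (2014) treat unobserved gaps, using known zeros of $P$. Wolfer and Kontorovich (2021) give the benchmark for a fully observed chain. For a rapidly mixing chain with a nearly uniform invariant law, the error in the maximal row total variation after $N$ steps is of order $S/\sqrt N$.

Motivated by the circulation of banknotes, Aurouet and Patilea (2025) consider many short paths with recorded random gaps. They estimate $P^\ell$ for the frequent gaps $\ell$, take regularized principal roots, and average them. Their analysis keeps $S$ fixed, and uses spectral conditions together with the existence of a generator. From their simulations, based on the gaps 6 to 20, they draw two practical conclusions: the diagonal of $P$ should be dominant, and the accuracy deteriorates mainly with the number of states.

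Our goal is to determine how far any method can go in these two respects. We assume only that $P_{ii}\ge\alpha$ for all $i$, and that the gaps belong to a fixed finite set $\mathcal L$ with $1\notin\mathcal L$. Embeddability is not required. With $d=\gcd\mathcal L$ and $S\ge8\max(d,2)$, the critical level is
$$
\alpha_*=\frac1{1+\sin\{\pi/\max(d,2)\}} .
$$
Above it, $P$ is a Lipschitz function of its observed powers, with a constant that does not depend on $S$. Below it, $P$ is not identified. At the critical level, $P$ is a Hölder function of its powers, again uniformly in $S$, with the single exception $d=6$, where identification fails. For a balanced design whose two shortest gaps are consecutive and at least 5, we also obtain matching upper and lower bounds for the minimax error, uniformly across the threshold. At the threshold, they improve the bound given by the Hölder inequality by a factor that can be a power of $S$.

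Stochastic roots can fail to be unique in many ways; see Higham and Lin (2011). Using Gershgorin discs to exclude the wrong branches is a classical idea in continuous time. See Cuthbert (1972), and Bauer, Seifert and van der Meer (2024), who also show that the resulting condition on the jump rates is sharp. The same idea gives uniqueness strictly above $\alpha_*$, but it is inconclusive at $\alpha_*$, where our proofs use the nonnegativity of the entries. For square roots, we obtain an analogue for Markov matrices of the inequality of Powers and Størmer (1970) for positive operators. The example for $d=6$ consists of two oppositely oriented cycles, in the spirit of Speakman (1967). Hölder bounds for fractional powers go back to Matsaev and Palant (1962). They require the operator whose root is taken to be accretive, which $P^\ell$ need not be. The dyadic decomposition in our Lemma 2 is a standard device for sectorial operators; see Haase (2006).

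Section 2 describes the model and the threshold. Section 3 defines two estimators. The main results are stated in Section 4 and specialized to the gaps 6 to 20 in Section 5. All proofs are in the Appendix.

## 2 Methodology

For a real or complex matrix, let $\|X\|=\max_i\sum_j|X_{ij}|$. For two stochastic matrices, $\|P-P'\|$ is twice the largest total variation distance between corresponding rows. We write $x_\pm=\max(\pm x,0)$.

### 2.1 The observation scheme

Fix an integer $L$, a nonempty set $\mathcal L\subset\{2,\dots,L\}$, and constants $c_0>0$ and $\bar\alpha<1$. The state space is $\{1,\dots,S\}$, with $S\ge2$.

**Assumption 1.** The data consist of $N$ independent paths. The initial state $Y_0$ of a path has law $\mu$. Given the past and $Y_k=i$, the next gap and state $(\tau_{k+1},Y_{k+1})$ equal $(\ell,j)$ with probability $\varpi_i(\ell)(P^\ell)_{ij}$, where $\varpi_i$ is a law on $\mathcal L$. States and gaps are recorded as long as $\tau_1+\dots+\tau_k\le L$. The design is *balanced*, that is, $\mu_i\varpi_i(\ell)\ge c_0/S$ for all $i$ and all $\ell\in\mathcal L$.

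**Assumption 2.** For a given $\alpha\in[0,\bar\alpha]$, the matrix $P$ belongs to the set $\mathcal M_S(\alpha)$ of $S\times S$ stochastic matrices whose diagonal entries are all at least $\alpha$.

The law of a gap may thus depend on the last observed state. Irreducibility is not imposed. Unless otherwise stated, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L$, $c_0$ and $\bar\alpha$. For a given design, the minimax error is
$$
\mathcal R=\inf\Big\{r\ge0:\ \text{some estimator }\widehat P\text{ satisfies }\sup_{P\in\mathcal M_S(\alpha)}\mathbb P_P\big(\|\widehat P-P\|>r\big)\le\tfrac14\Big\}.
$$

### 2.2 Roots with a dominant diagonal

The deterministic difficulty is measured by the modulus of continuity
$$
\omega(\varepsilon)=\sup\Big\{\|P-P'\|:\ P,P'\in\mathcal M_S(\alpha),\ \max_{\ell\in\mathcal L}\|P^\ell-P'^\ell\|\le\varepsilon\Big\}.
$$
The class is identifiable if and only if $\omega(0)=0$. With $d$ and $\alpha_*$ as in the Introduction, let
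$$
\delta=\alpha-\alpha_*,\qquad S_0=8\max(d,2),\qquad 
g=\begin{cases}\min\{m\in\mathcal L:\gcd(\mathcal L\cap[2,m])\le2\}&\text{if }d\le2,\\ 2&\text{if }d\ge3.\end{cases}
$$
The starting point is an inequality for square roots.

**Lemma 1.** For all $S$, all $\alpha$ and all $P,P'\in\mathcal M_S(\alpha)$,
$$
\|P^2-P'^2\|\ge\tfrac12\|P-P'\|^2+(4\alpha-2)\|P-P'\| .
$$

In particular, lazy chains ($\alpha=1/2$) satisfy $\|P-P'\|^2\le2\|P^2-P'^2\|$, even when they are singular.

**Remark 1.** Let $\Pi_m$ be the cyclic shift on $m$ states. The matrices
$$
P=(2I+\Pi_3)/3,\qquad P'=(2I+\Pi_3^{-1})/3 \tag{1}
$$
are circulant, with eigenvalues $1$ and $3^{-1/2}e^{\pm \mathrm i\pi/6}$ in opposite orders. Hence $P^6=P'^6$, while $\|P-P'\|=2/3$. Their diagonal entries equal $2/3$, which is $\alpha_*$ for $d=6$.

## 3 Estimation

The first transition of each path suffices to attain the rates below. Let row $i$ of $\widehat A_\ell$ be the empirical law of $Y_1$ among the paths with $(Y_0,\tau_1)=(i,\ell)$, or the uniform law if there is no such path. Our first estimator fits all the powers at once:
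$$
\widetilde P\in\arg\min_{Q\in\mathcal M_S(\alpha)}\ \max_{\ell\in\mathcal L}\|\widehat A_\ell-Q^\ell\| . \tag{2}
$$

Near $\alpha=1/2$, only the part of the noise associated with the small eigenvalues is strongly amplified. We isolate it with resolvents. Call $\rho\in\{1,1/2,1/4,\dots\}$ *admissible* if $\rho\ge2-4\alpha$, and let $\mathcal D_\rho=\{1,1/2,\dots,\rho\}$. For $Q\in\mathcal M_S(\alpha)$ and $\zeta\in\mathcal D_\rho$, a Neumann series gives
$$
W_\zeta(Q):=\zeta(\zeta I+Q)^{-1},\qquad \|W_\zeta(Q)\|\le\frac{\zeta}{\zeta+2\alpha-1}\le2 . \tag{3}
$$
When the two shortest gaps are $g-1$ and $g$, our second estimator $\widehat P_\rho$ minimizes over $\mathcal M_S(\alpha)$ the criterion
$$
\mathcal C_\rho(Q)=\sum_{\ell\in\{g-1,g\}}\ \sum_{\zeta\in\mathcal D_\rho}\zeta^{1-\ell}\,\big\|W_\zeta(Q)(\widehat A_\ell-Q^\ell)W_\zeta(Q)\big\| . \tag{4}
$$
Both minima exist by compactness. The estimators use the value of $\alpha$, and we make no claim about their computational cost.

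## 4 Theoretical grounds

We first determine the modulus of continuity, and then the minimax error.

### 4.1 Stability of the transition matrix

**Proposition 1.** Let $0\le\alpha\le\bar\alpha$ and $0\le\varepsilon\le2$.

(i) If $d\ne6$, then, with the rule $0/0=0$,
$$
\omega(\varepsilon)\asymp\delta_-+\frac{\varepsilon}{(\delta_++\varepsilon^{1/g})^{g-1}} . \tag{5}
$$
The upper bound holds for every $S$, and the lower bound for $S\ge S_0$.

(ii) If $d=6$, the lower bound in (5) still holds for $S\ge S_0$, and $\omega(\varepsilon)\lesssim\varepsilon/\delta$ when $\delta>0$. However, $\omega(0)\ge2/3$ when $\delta\le0$ and $S\ge3$.

At the threshold, the sharp Hölder exponent is therefore $1/g$ for $d\neq 6$. For a single gap $\ell\ne6$, it is $1/2$ whatever the value of $\ell$. Since the result is deterministic, it also applies to conditional transition matrices.

**Corollary 1.** Let $P(z)\in\mathcal M_S(\alpha)$ for every value $z$ of a covariate. Let $\widehat A_\ell(z)$ be any estimates, and define $\widetilde P(z)$ by (2). Put $\varepsilon_N=\sup_z\max_{\ell\in\mathcal L}\|\widehat A_\ell(z)-P^\ell(z)\|$. Then
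$$
\sup_z\|\widetilde P(z)-P(z)\|\lesssim\begin{cases}\delta^{1-g}\,\varepsilon_N&\text{if }\delta>0,\\ \varepsilon_N^{1/g}&\text{if }\delta=0\text{ and }d\ne6.\end{cases}
$$

Above the threshold, any uniform rate for kernel estimates of the powers is thus inherited by $\widetilde P(z)$, without a generator or a principal logarithm.

### 4.2 Minimax rates

**Proposition 2.** Let Assumptions 1 and 2 hold, with $S\ge S_0$ and $N\ge S^2$. In this statement the constants may also depend on $\alpha$.

(i) If $\alpha>\alpha_*$, then $\mathcal R\asymp S/\sqrt N$.

(ii) If $\alpha=\alpha_*$ and $d\ne6$, then $(S^2/N)^{1/(2g-1)}\lesssim\mathcal R\lesssim(S^2/N)^{1/(2g)}$.

(iii) In all other cases, $\mathcal R\asymp1$.

The upper bounds are attained by $\widetilde P$.

In every identifiable case, uniformly consistent estimation is therefore possible exactly when $N/S^2\to\infty$. For consecutive gaps, we close the interval in (ii) and follow the rate across the threshold. Let
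$$
a=\frac S{\sqrt N},\qquad b=\sqrt{\frac{S\log S}N},\qquad r_N=a^{2/(2g-1)}+b^{1/g},\qquad \Lambda(\rho)=a\rho^{3/2-g}+b\rho^{1-g}.
$$

**Proposition 3.** Let Assumptions 1 and 2 hold, with $S\ge16$ and $N\ge S^2$. Suppose that the two smallest elements of $\mathcal L$ are consecutive and at least 5, so that they equal $g-1$ and $g$, and $\alpha_*=1/2$. Then, uniformly in $\alpha\in[0,\bar\alpha]$,
$$
\mathcal R\asymp\delta_-+\Lambda\big(\max(\delta,r_N)\big). \tag{6}
$$
In particular, at $\alpha=1/2$,
$$
\mathcal R\asymp\Big(\frac{S^2}N\Big)^{1/(2g-1)}+\Big(\frac{S\log S}N\Big)^{1/(2g)} . \tag{7}
$$

The upper bound, whenever it is not trivial, is attained by $\widehat P_\rho$ with $\rho\asymp|\delta|+r_N$.

**Remark 2.** The two terms in (7) come from different alternatives. The first arises from of order $S^2$ simultaneous perturbations of rare transitions. The second arises from a perturbation of frequent transitions inside one unknown block of four states. The first term dominates as long as $N\le S^{2g+1}/(\log S)^{2g-1}$. The condition $g-1\ge5$ is needed only for the lower bound on the second term.

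## 5 An illustration

Take $\mathcal L=\{6,\dots,20\}$, the range used by Aurouet and Patilea (2025). Shorter gaps have positive probability in their simulations and in their theory. Our lower bounds concern the model in which only the gaps in $\mathcal L$ occur.

The principal $\ell$-th root of $P^\ell$ equals $P$ only if every eigenvalue of $P$ has argument in $(-\pi/\ell,\pi/\ell)$. This fails for $\alpha I+(1-\alpha)\Pi_{4\ell}^{\ell+2}$ as soon as $\alpha\le1/\{1+\sin(\pi/\ell)\}$; see (14) below. For all the principal roots in this range to be correct for every $S$, one therefore needs $\alpha>0.864$.

By Proposition 2, every fixed $\alpha>1/2$ already gives the rate $S/\sqrt N$ of a fully observed chain. For $S\ge16$, no method is uniformly consistent when $\alpha<1/2$. Here $g=7$, so under the conditions of Proposition 3 the minimax error has order
$$
\Big(\frac{S^2}N\Big)^{1/13}+\Big(\frac{S\log S}N\Big)^{1/14}\quad\text{if }\delta=0,\qquad\quad \frac{S}{\delta^{11/2}\sqrt N}+\frac{\sqrt{S\log S}}{\delta^{6}\sqrt N}\quad\text{if }\delta\ge r_N .
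$$

## 6 Conclusions

For $S\ge S_0$, the diagonal dominance needed to recover a transition matrix depends on the gaps only through their greatest common divisor. At a fixed distance above the threshold, the missing short gaps cost a constant factor that does not grow with the number of states. At the threshold they change the rate, and for $d=6$ they destroy identification.

We have not determined the exact minimax rate at the threshold for the gap sets outside Proposition 3, the exact modulus for $d=6$ just above the threshold, or the thresholds for $S<S_0$.

## A Appendix

Section A.1 recalls standard facts. Sections A.2 to A.4 contain the auxiliary lemmas, and Section A.5 proves the results of Section 4.

### A.1 Facts on testing and concentration

**(F1)** Suppose that $P_0,\dots,P_M\in\mathcal M_S(\alpha)$, with $M\ge1$, are pairwise at distance at least $2s$, and that
$$
\frac1M\sum_{v=1}^M\mathrm{KL}(\mathbb P_{P_v},\mathbb P_{P_0})\le\frac{\log(M+1)}{40}.
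$$
Then $\mathcal R\ge s$. See Tsybakov (2009, Theorems 2.2 and 2.5).

**(F2)** For $k\ge1$, the cube $\{-1,1\}^k$ contains at least $\max(2,2^{k/8})$ points with pairwise Hamming distances at least $k/8$. See Tsybakov (2009, Lemma 2.9). For $k<8$, take two opposite points.

**(F3)** If a function $\xi$ of independent variables changes by at most $c_k$ when the $k$-th variable is changed, then $\mathbb Ee^{t(\xi-\mathbb E\xi)}\le\exp(t^2\sum_kc_k^2/8)$. See McDiarmid (1989).

A recorded path is a function of its first $L$ transitions. The chain rule and the bound $\mathrm{KL}\le\chi^2$ therefore give
$$
\mathrm{KL}(\mathbb P_P,\mathbb P_{P'})\le NL\max_{i,\ \ell\in\mathcal L}\ \sum_j\frac{\{(P^\ell-P'^\ell)_{ij}\}^2}{(P'^\ell)_{ij}} . \tag{8}
$$

### A.2 Stability lemmas

From now on, for $P,P'\in\mathcal M_S(\alpha)$ we write
$$
E=P-P',\qquad \Delta=\|E\|\le2,\qquad D_\ell=P^\ell-P'^\ell .
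$$
We also write $P=\alpha I+(1-\alpha)K$ and $P'=\alpha I+(1-\alpha)K'$, with $K$ and $K'$ stochastic.

*Proof of Lemma 1.* Write $(P+P')/2=\alpha I+R$, so that $D_2=2\alpha E+RE+ER$. The matrices $R\pm E/2$ are nonnegative, with row sums $1-\alpha$. Hence, for every $f\in\{-1,1\}^S$,
$$
R_{ij}\ge|E_{ij}|/2,\qquad |(Rf)_j|\le1-\alpha-|(Ef)_j|/2 .
$$
Choose a row $i$ with $\sum_j|E_{ij}|=\Delta$, and $f$ with $E_{ij}f_j=|E_{ij}|$ for all $j$. Then
$$
(D_2f)_i=(4\alpha-2)\Delta+\sum_jR_{ij}\{\Delta+(Ef)_j\}+\sum_j|E_{ij}|\{1-\alpha+f_j(Rf)_j\}.
$$
Since $|(Ef)_j|\le\Delta$, the first sum is at least $\frac12\sum_j|E_{ij}|\{\Delta-|(Ef)_j|\}$. The second is at least $\frac12\sum_j|E_{ij}||(Ef)_j|$. These two bounds add up to $\Delta^2/2$. ∎

**Lemma 2.** Let $\mathcal L_0\subset\mathcal L$ be nonempty, let $q\le L$ be a positive multiple of $\gcd\mathcal L_0$, and let $\rho$ be admissible. Then
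$$
\|D_q\|\lesssim\rho^q\,\mathbf 1\{\rho>2\alpha-1\}+\sum_{\ell\in\mathcal L_0}\sum_{\zeta\in\mathcal D_\rho}\zeta^{q-\ell}\,\|W_\zeta(P')D_\ell W_\zeta(P)\| .
$$

*Proof.* By Bézout's identity, $t^q-1=\sum_{\ell\in\mathcal L_0}\sum_{j\ge0}c_{\ell j}t^j(t^\ell-1)$, where the sum is finite. Thus
$$
y^q-x^q=\sum_{\ell,j}c_{\ell j}\,x^{q-\ell-j}y^j(y^\ell-x^\ell). \tag{9}
$$
Fix an integer $m$ larger than $q$ and than all the numbers $j$ and $|q-\ell-j|$ that occur in (9). Fix a polynomial $\Phi$ such that $w^m$ divides $\Phi(w)$ and $(1-w)^m$ divides $1-\Phi(w)$.

Write $\rho=2^{-n}$ and $w_\zeta(t)=\zeta/(\zeta+t)$. Define $\phi_0=1$ and $\phi_k=\Phi(w_{2^{-k}})$ for $1\le k\le n$. If $\rho\le2\alpha-1$, also define $\phi_{n+1}=0$. For $0\le j\le m$, we claim that
$$
\|(t^j\phi_k)(P)\|\lesssim2^{-jk},\qquad\|(t^{-j}(1-\phi_k))(P)\|\lesssim2^{jk}. \tag{10}
$$
This is clear for $k=0$. For $1\le k\le n$ and $\zeta=2^{-k}$, we have $t=\zeta(1-w_\zeta)/w_\zeta$. The two functions in (10) are therefore $\zeta^{j}$ and $\zeta^{-j}$ times fixed polynomials in $w_\zeta$, and (3) applies. For $k=n+1$, use $\|P^{-1}\|\le1/(2\alpha-1)\le2^n$.

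It follows that $\psi_k=\phi_k-\phi_{k+1}$ satisfies $\|(t^j\psi_k)(P)\|\lesssim2^{-jk}$ for all $|j|\le m$. The same bounds hold for $P'$.

Let $\zeta=2^{-k}$. Multiply (9) by $\psi_k(x)\phi_k(y)$, and evaluate each product $f_1(x)f_2(y)$ as $f_1(P')f_2(P)$. This gives
$$
\psi_k(P')D_q\phi_k(P)=\sum_{\ell,j}c_{\ell j}\,\big[t^{q-\ell-j}(1+t/\zeta)\psi_k\big](P')\ W_\zeta(P')D_\ell W_\zeta(P)\ \big[t^j(1+t/\zeta)\phi_k\big](P).
$$
The norm of this matrix is $\lesssim\sum_\ell\zeta^{q-\ell}\|W_\zeta(P')D_\ell W_\zeta(P)\|$. Exchanging $x$ and $y$ in (9) gives the same bound for $\phi_{k+1}(P')D_q\psi_k(P)$. The two matrices add up to
$$
\phi_k(P')D_q\phi_k(P)-\phi_{k+1}(P')D_q\phi_{k+1}(P).
$$
If $\rho\le2\alpha-1$, summing over $0\le k\le n$ yields $D_q$. Otherwise, sum over $0\le k<n$. The remainder $\phi_n(P')(P^q-P'^q)\phi_n(P)$ has norm $\lesssim\rho^q$ by (10). ∎

**Lemma 3.** Let $d\ge3$ and $\eta=\|D_d\|$.

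(i) If $\alpha>\alpha_*$, then $\Delta\lesssim\eta/\delta$.

(ii) If $\alpha=\alpha_*$ and $d\ne6$, then $\Delta^2\lesssim\eta$.

*Proof.* We may assume that $\Delta>0$. Consider the commuting contractions $u:X\mapsto K'X$ and $v:X\mapsto XK$ on complex matrices. Put $x=\alpha+(1-\alpha)u$ and $y=\alpha+(1-\alpha)v$. For $\theta_j=\pi j/d$ and $\kappa_j=\mathrm ie^{\mathrm i\theta_j}$, let
$$
\Gamma_j=\tfrac{\mathrm i}2\big(e^{-\mathrm i\theta_j}y-e^{\mathrm i\theta_j}x\big)=\alpha\sin\theta_j-(1-\alpha)\,\frac{\kappa_ju+\bar\kappa_jv}2 .
$$
Since $D_d=\sum_{j=0}^{d-1}x^jy^{d-1-j}E=\prod_{j=1}^{d-1}(y-e^{2\mathrm i\theta_j}x)E$, we have $\|\Gamma_1\cdots\Gamma_{d-1}E\|=2^{1-d}\eta$.

Write $\sigma=\sin(\pi/d)$, so that $\alpha_*\sigma=1-\alpha_*$. For $2\le j\le d-2$ we have $\sin\theta_j>\sigma$, so $\|\Gamma_j^{-1}\|\lesssim1$ by a Neumann series. The same holds for $\Gamma_1+\Gamma_{d-1}=\sigma(x+y)$, because $\alpha_*>1/2$. Define $F=(\Gamma_1+\Gamma_{d-1})^{-1}\Gamma_{d-1}E$. As $\Gamma_{d-1}$ is the complex conjugate of $\Gamma_1$,
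$$
E=F+\bar F,\qquad\|F\|\asymp\Delta,\qquad\|\Gamma_1F\|\lesssim\eta .
$$
Part (i) follows from $\|\Gamma_1F\|\ge\{\alpha\sigma-(1-\alpha)\}\|F\|=(1+\sigma)\delta\|F\|$.

For (ii), put $\kappa=\kappa_1$ and $T=(\kappa u+\bar\kappa v)/2$. Now $\Gamma_1=(1-\alpha_*)(1-T)$, so $\|F-T^nF\|\lesssim n\eta$ for every integer $n\ge1$. Let $\gamma=n\eta+\Delta/\sqrt n$. The constants below do not depend on $n$.

*Step 1: a polynomial with positive coefficients almost annihilates $E$.* By the binomial expansion, the norm of $(\kappa u-\bar\kappa v)T^n$ is at most $2\max_k\binom nk2^{-n}\le2/\sqrt n$. Since $1-\bar\kappa v=(1-T)+(\kappa u-\bar\kappa v)/2$, we obtain
$$
\|FK-\kappa F\|\lesssim\gamma . \tag{11}
$$
Let $p(t)=(t-\kappa)(t-\bar\kappa)=1+2\sigma t+t^2$. Then (11) gives $\|Ep(K)\|\lesssim\gamma$. Exchanging the roles of $P$ and $P'$ gives
$$
\|Ep(K')\|\lesssim\gamma . \tag{12}
$$
Fix a row $i$ with $\sum_j|F_{ij}|=\|F\|$, and let $\nu$ be row $i$ of $E$. We have
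$$
E(K-\bar\kappa I)=(\kappa-\bar\kappa)F+2\operatorname{Re}(FK-\kappa F).
$$
Together with (11), this shows that $\Delta\lesssim\|\nu\|_1+\gamma$.

*Step 2: from state $i$, the chain $K'$ visits five almost disjoint sets.* Choose $f$ with $|f_j|=1$ and $(Ff)_i=\|F\|$. Put $\chi=Ff/\|F\|$, so that $|\chi_j|\le1$. Let $m_k$ be row $i$ of $K'^k$, viewed as a probability measure.

For $1\le k\le5$, expand $\{(T^kF)f\}_i$ as a binomial average. Every term has modulus at most $\|F\|$, and the real part of the average is at least $\|F\|-O(\eta)$. The term coming from $u^k$ has weight $2^{-k}$ and equals $\|F\|\kappa^k\sum_jm_k(j)\chi_j$. Using $|1-z|^2\le2(1-\operatorname{Re}z)$ for $|z|\le1$, we get
$$
\sum_jm_k(j)\,|\chi_j-\bar\kappa^k|^2\lesssim\eta/\Delta .
$$
The argument of $\kappa$ is $\pi/2+\pi/d\in(\pi/2,\pi)$. It differs from $2\pi/3$ because $d\ne6$. Thus $\bar\kappa,\dots,\bar\kappa^5$ are distinct. Let $\mathcal A$ be the set of states $j$ for which $\chi_j$ is closer to $\{\bar\kappa,\bar\kappa^2,\bar\kappa^3\}$ than to $\{\bar\kappa^4,\bar\kappa^5\}$. Markov's inequality gives
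$$
(m_1+m_2+m_3)(\mathcal A^c)+(m_4+m_5)(\mathcal A)\lesssim\eta/\Delta . \tag{13}
$$

*Step 3: positivity.* Write $\nu=\nu_+-\nu_-$. Since $E=(1-\alpha)(K-K')$, we have $\nu_-\le m_1$. By (12), there is a vector $\xi\ge0$ with $\|\xi\|_1\lesssim\gamma$ such that, coordinatewise,
$$
\nu_+p(K')\le\nu_-p(K')+\xi\le\nu_-+2m_2+m_3+\xi .
$$
The left side is at least $\nu_+K'^2$, and it is also at least $\nu_+$. As $\nu_+$ and $\nu_-$ have disjoint supports, the latter fact gives $\nu_+\le2m_2+m_3+\xi$. We therefore have both
$$
\nu_+K'^2\le m_1+2m_2+m_3+\xi\qquad\text{and}\qquad\nu_+K'^2\le2m_4+m_5+\xi K'^2 .
$$
Sum the first inequality over $\mathcal A^c$ and the second over $\mathcal A$. By (13), $\|\nu_+\|_1\lesssim\eta/\Delta+\gamma$. The entries of $\nu$ sum to zero, so $\|\nu\|_1=2\|\nu_+\|_1$. Step 1 now yields
$$
\Delta\lesssim\eta/\Delta+n\eta+\Delta/\sqrt n .
$$
Fix $n$ large enough to absorb the last term, multiply by $\Delta$, and use $\Delta\le2$. ∎

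### A.3 Two families of alternatives

**Lemma 4.** Let $S\ge S_0$, $0<r\le1-\bar\alpha$, $0<t\le r/2$ and $h=(\delta+r)_+^{g-1}$. There exist $P_0,\dots,P_M\in\mathcal M_S(\alpha)$, with $M\ge1$ and $\log(M+1)\gtrsim S^2$, such that:

(a) $\|P_u-P_v\|\ge t/32$ for $u\ne v$;

(b) for $\ell\in\mathcal L$, the entries of $P_u^\ell$ are at least $r/(2S)$, and those of $P_u^\ell-P_v^\ell$ are $\lesssim ht/S$ in absolute value.

*Proof.* Put $s=\{\alpha/(1-r)-\alpha_*\}_+$. Then $s\le(\delta+r)_+$ and $\alpha_*+s\le1$. Let $H_\ell(\lambda)=\sum_{j=0}^{\ell-1}\lambda^j\bar\lambda^{\ell-1-j}$. This number is real. It vanishes if $\lambda=|\lambda|e^{\mathrm i\pi/k}$ for some divisor $k\ge2$ of $\ell$.

*The building block.* We construct a stochastic circulant matrix $B$ of size $m=S_0/2$, with diagonal at least $\alpha_*+s$. Its eigenvalue $\lambda$ on the vector $w=(e^{2\pi\mathrm ij/m})_{j\le m}$ will satisfy $|H_\ell(\lambda)|\lesssim s^{g-1}$ for all $\ell\in\mathcal L$. We orient the shift so that $\Pi_mw=e^{2\pi\mathrm i/m}w$.

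If $d\ge3$, then $m=4d$, and we take $B=(\alpha_*+s)I+(1-\alpha_*-s)\Pi_m^{d+2}$. At $s=0$, its eigenvalue is
$$
\alpha_*+(1-\alpha_*)\,\mathrm ie^{\mathrm i\pi/d}=\alpha_*\cos(\pi/d)\,e^{\mathrm i\pi/d}. \tag{14}
$$
So $H_\ell(\lambda)$ vanishes at $s=0$, and is $O(s)$ in general.

If $d\le2$, then $m=8$. Let $k$ be the gcd of the gaps smaller than $g$, or $k=3$ if there are none. By the definition of $g$, $k\ge3$. Since $\arg(1+e^{3\pi\mathrm i/4})=3\pi/8>\pi/k$, there is $\beta>0$ such that $2+\beta(1+e^{3\pi\mathrm i/4})$ has argument $\pi/k$. If $(1+\beta)s\le1/2$, take
$$
B=(\tfrac12+s)I+(\tfrac12-s-\beta s)\Pi_8^4+\beta s\,\Pi_8^3,\qquad\text{so that}\qquad\lambda=s\{2+\beta(1+e^{3\pi\mathrm i/4})\}.
$$
Then $H_\ell(\lambda)=0$ for the gaps $\ell<g$, and $|H_\ell(\lambda)|\lesssim s^{g-1}$ for the others. If $(1+\beta)s>1/2$, then $s\asymp1$ and $B=I$ will do.

*The family.* Let $n=\lfloor S/(2m)\rfloor$, so that $mn\ge S/4$. Let $J$ be the matrix with all entries $1/S$, and set
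$$
Q=(1-r)\operatorname{diag}(B,\dots,B,I)+rJ,
$$
with $2n$ copies of $B$. For $Z\in\{-1,1\}^{n\times n}$, let $E_Z$ have its $(i,n+j)$ block equal to $(t/S)Z_{ij}\operatorname{Re}(ww^\top)$ for $i,j\le n$, and zeros elsewhere.

The rows and columns of $E_Z$ sum to zero, and its diagonal vanishes. Hence $Q+E_Z\in\mathcal M_S(\alpha)$. The entries of this matrix, and so those of its powers, are at least $r/(2S)$.

We have $JE_Z=E_ZJ=0$, and $E_ZQ^jE_Z=0$ for $j\ge0$ by the block structure. Also $Bw=\lambda w$ and $w^\top B=\bar\lambda w^\top$. Therefore
$$
(Q+E_Z)^\ell=Q^\ell+(1-r)^{\ell-1}H_\ell(\lambda)E_Z ,
$$
which gives (b).

Select the matrices $Z$ by (F2). Any two of them differ in at least $n/8$ places in some row. Each row of $\operatorname{Re}(ww^\top)$ has $\ell^1$ norm at least $\sum_{j=1}^m\cos^2(2\pi j/m)=m/2$. The distance in (a) is thus at least $(n/8)(2t/S)(m/2)\ge t/32$. ∎

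**Lemma 5.** Let $\mathcal L$ be as in Proposition 3. There is $r_0>0$, depending only on $L$, with the following property. For $0<r\le r_0$ and $0<t\le1/10$, there exist $B_\pm\in\mathcal M_4(1/2+r/20)$ such that $\|B_+-B_-\|\asymp rt$, and the $\chi^2$ divergence between corresponding rows of $B_+^\ell$ and $B_-^\ell$ is $\lesssim t^2r^{2g}$ for every $\ell\in\mathcal L$.

*Proof.* Let $\theta=\pi/(g-1)\le\pi/5$ and $z=\sqrt{1+t^2}$. Let $U$ be the symmetric $2\times2$ stochastic matrix with off-diagonal entries $rz\sin\theta$. Define
$$
J_\pm=\begin{pmatrix}\pm t&-z\\ z&\mp t\end{pmatrix},\qquad V_\pm=r(\cos\theta\,I+\sin\theta\,J_\pm),\qquad B_\pm=\frac12\begin{pmatrix}U+V_\pm&U-V_\pm\\U-V_\pm&U+V_\pm\end{pmatrix}.
$$
For $r\le1/3$ we have $|V_\pm|\le U$ entrywise, so $B_\pm$ is stochastic. Its diagonal entries are at least
$$
\tfrac12+\tfrac r2\{\cos\theta-(t+z)\sin\theta\}\ge\tfrac12+\tfrac r{20}.
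$$
The matrix $B_\pm^\ell$ has the same block form, with $U^\ell$ and $V_\pm^\ell$. Since $J_\pm^2=-I$,
$$
V_+^\ell-V_-^\ell=2tr^\ell\sin(\ell\theta)\operatorname{diag}(1,-1).
$$
For $\ell=1$, this gives $\|B_+-B_-\|=2rt\sin\theta$. The difference vanishes for $\ell=g-1$, and is $O(tr^g)$ for the other gaps. It affects only the diagonals of the four blocks of $B_\pm^\ell$. These entries equal $1/2+O(r)$, so they exceed $1/4$ if $r_0$ is small. The $\chi^2$ bound follows. ∎

### A.4 The noise after resolvent smoothing

**Lemma 6.** Let $P\in\mathcal M_S(\alpha)$ and $\ell\le L$. Let $\zeta$ be admissible, and put $W=W_\zeta(P)$. Suppose that row $j$ of $\widehat A$ is the empirical law of $n_j\ge n$ independent draws from row $j$ of $P^\ell$. Then
$$
\mathbb E\|W(\widehat A-P^\ell)W\|\lesssim\sqrt{\zeta S/n}+\sqrt{(\log S)/n}.
$$

*Proof.* Let $G=\zeta\{(\zeta+\alpha)I-(1-\alpha)K\}^{-1}$. Comparing Neumann series shows that $|W|\le G$ entrywise. The row sums of $G$ equal $\zeta/(\zeta+2\alpha-1)\le2$. Moreover, $G$ commutes with $P$, and $(I-P)G=\zeta I-(\zeta+2\alpha-1)G$. Hence
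$$
\|(P^\ell-I)G\|\le2\ell\zeta . \tag{15}
$$
Let $\xi_j$ be the $\ell^1$ norm of row $j$ of $(\widehat A-P^\ell)W$. Then
$$
\|W(\widehat A-P^\ell)W\|\le\max_i\sum_jG_{ij}\,\mathbb E\xi_j+2\max_j(\xi_j-\mathbb E\xi_j)_+ .
$$
Changing one draw changes $\xi_j$ by at most $4/n_j$. By (F3) and the sub-Gaussian maximal inequality, the last term has expectation $\lesssim\sqrt{(\log S)/n}$.

For the first term, let $Y$ be drawn from row $j$ of $P^\ell$, and put $V_j=\sum_k\operatorname{Var}(G_{Yk})$. By the Cauchy–Schwarz inequality,
$$
\sqrt n\,\mathbb E\xi_j\le\sum_k(\mathbb EG_{Yk}^2)^{1/2}\le\sum_k\big\{\mathbb EG_{Yk}+\operatorname{Var}(G_{Yk})^{1/2}\big\}\le2+\sqrt{SV_j}.
$$
An individual $V_j$ need not be small, but its average under a row of $G$ is. Indeed, let $\varphi_j=\sum_kG_{jk}^2\le4$. By (15),
$$
V_j=(P^\ell\varphi)_j-\sum_k\{(P^\ell G)_{jk}\}^2\le\{(P^\ell-I)\varphi\}_j+8\ell\zeta .
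$$
A second use of (15) gives $\sum_jG_{ij}V_j\le24\ell\zeta$. Hence $\sum_jG_{ij}\sqrt{V_j}\le\sqrt{48\ell\zeta}$, and the result follows. ∎

### A.5 Proofs of the results

*Proof of Proposition 1.* For the upper bounds, take $P,P'$ with $\max_{\ell\in\mathcal L}\|D_\ell\|\le\varepsilon$. By monotonicity of $\omega$, we may assume $\varepsilon>0$. It suffices to prove
$$
\Delta\lesssim\delta_-+\varepsilon^{1/g}\quad\text{if }d\ne6,\qquad\qquad\Delta\lesssim\varepsilon\delta^{1-g}\quad\text{if }\delta>0. \tag{16}
$$

Suppose first that $d\le2$, so that $2\alpha-1=2\delta$. For every admissible $\rho$,
$$
\|D_2\|\lesssim\rho^2\,\mathbf 1\{\rho>2\delta\}+\varepsilon\rho^{2-g}.
$$
This is immediate if $g=2$, since then $2\in\mathcal L$. Otherwise it follows from (3) and Lemma 2, with $q=2$ and $\mathcal L_0=\mathcal L\cap[2,g]$.

Let $x=4\delta_-+\varepsilon^{1/g}$. If $x>1$, the first bound in (16) is trivial. Otherwise take a dyadic $\rho\in[x,2x)$. Lemma 1 gives $\Delta^2\lesssim x^2+\delta_-\Delta$, whence $\Delta\lesssim x$. For the second bound, take a dyadic $\rho\in(\delta,2\delta]$. Lemma 1 then gives $4\delta\Delta\le\|D_2\|\lesssim\varepsilon\delta^{2-g}$.

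Suppose next that $d\ge3$ and $\delta\ge0$. Then $P,P'\in\mathcal M_S(\alpha_*)$. Apply Lemma 2 in this class, with $q=d$, $\mathcal L_0=\mathcal L$ and a fixed dyadic $\rho\le2\alpha_*-1$. It gives $\|D_d\|\lesssim\varepsilon$, and (16) follows from Lemma 3.

If $d\ge3$, $d\neq6$ and $\delta<0$, let $t=\delta_-/(1-\alpha)$. Then $t\lesssim\delta_-$ and $1-t\ge1-\alpha_*$. The matrices $tI+(1-t)P$ and $tI+(1-t)P'$ belong to $\mathcal M_S(\alpha_*)$. By the binomial formula and the bound $\|D_j\|\le j\Delta$, their $\ell$-th powers differ by at most $\varepsilon+\ell^2t\Delta$ for $\ell\in\mathcal L$. The case $\delta=0$ gives $\Delta^2\lesssim\varepsilon+\delta_-\Delta$, which proves (16).

For the lower bound, apply Lemma 4 with $t$ a small multiple of $\min(r,\varepsilon/h)$, where $\varepsilon/h=\infty$ if $h=0$. This gives $\omega(\varepsilon)\gtrsim\min(r,\varepsilon/h)$. Let $c=(1-\bar\alpha)/3$. If $\delta<0$, the choice $r=c\delta_-$ has $h=0$ and yields the first term of (5). If $\varepsilon>0$, the choice $r=c(\delta_++\varepsilon^{1/g})$ yields the second.

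Finally, for $d=6$, append an identity block to the matrices in (1). ∎

*Proof of Corollary 1.* The true matrix is a candidate in (2), so $\max_{\ell\in\mathcal L}\|\widetilde P^\ell(z)-P^\ell(z)\|\le2\varepsilon_N$. Apply (16). ∎

*Proof of Proposition 2.* Let $\Omega$ be the event that every pair $(i,\ell)$ occurs as $(Y_0,\tau_1)$ in at least $n=c_0N/(2S)$ paths. By Chernoff's bound,
$$
\mathbb P(\Omega^c)\le SLe^{-c_0N/(8S)}\le1/8
$$
when $N\ge C_0S^2$, for a suitable constant $C_0$. When $S^2\le N<C_0S^2$, the upper bounds in Propositions 2 and 3 are trivial.

Given the pairs $(Y_0,\tau_1)$ of all the paths, Lemma 6 applies on $\Omega$. For every admissible $\zeta$, it gives
$$
\mathbb E\big[\|W_\zeta(P)(\widehat A_\ell-P^\ell)W_\zeta(P)\|\,\mathbf 1_\Omega\big]\lesssim a\sqrt\zeta+b . \tag{17}
$$
In cases (i) and (ii), $\zeta=1$ is admissible, and $W_1(P)^{-1}=I+P$ has norm 2. Since $b\le a$, Markov's inequality gives $\max_\ell\|\widehat A_\ell-P^\ell\|\lesssim a$ with probability at least $3/4$. Corollary 1 yields the upper bounds.

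For the family of Lemma 4, (8) gives $\mathrm{KL}\lesssim Nh^2t^2/r$. Apply (F1) with $t$ a small multiple of $\min(r,a\sqrt r/h)$. With a constant free of $\alpha$, we obtain
$$
\mathcal R\gtrsim\min\Big\{r,\ \frac{a\sqrt r}{(\delta+r)_+^{g-1}}\Big\},\qquad0<r\le1-\bar\alpha . \tag{18}
$$
With $c=(1-\bar\alpha)/3$, take $r=c$ in case (i), $r=ca^{2/(2g-1)}$ in case (ii), and $r=c\delta_-$ when $\delta<0$. For $d=6$ and $\delta=0$, apply (F1) to the pair (1), extended by an identity block. ∎

*Proof of Proposition 3.* The function $\Lambda$ is decreasing, with $\Lambda(2\rho)\asymp\Lambda(\rho)$. Also $r_N\lesssim\Lambda(r_N)\le2r_N$. In particular, (7) follows from (6).

*Upper bound.* Let $\rho$ be admissible and $P'=\widehat P_\rho$. By (17) and Markov's inequality, with probability at least $3/4$,
$$
\mathcal C_\rho(P')\le\mathcal C_\rho(P)\lesssim\Lambda(\rho).
$$
For $\zeta\in\mathcal D_\rho$, write $W=W_\zeta(P)$ and $W'=W_\zeta(P')$. The resolvent identity reads
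$$
W=W'(I-\zeta^{-1}EW),\qquad W'=(I+\zeta^{-1}W'E)W .
$$
Since $D_\ell=(\widehat A_\ell-P'^\ell)-(\widehat A_\ell-P^\ell)$, it follows from (3) that
$$
\|W'D_\ell W\|\le(1+2\Delta/\rho)\big\{\|W'(\widehat A_\ell-P'^\ell)W'\|+\|W(\widehat A_\ell-P^\ell)W\|\big\}.
$$
Apply Lemma 2 with $q=1$ and $\mathcal L_0=\{g-1,g\}$. There is a constant $C_1\ge1$, not depending on $\rho$, such that with probability at least $3/4$,
$$
\Delta\le C_1\big\{\rho\,\mathbf 1\{\rho>2\delta\}+(1+\Delta/\rho)\Lambda(\rho)\big\}.
$$
Let $x=\max(4C_1r_N,\,4\delta_-,\,\delta_+)$. If $x\le1$, take a dyadic $\rho\in[x,2x)$. It is admissible and satisfies $C_1\Lambda(\rho)/\rho\le1/2$. Hence
$$
\Delta\lesssim\rho\,\mathbf 1\{\rho>2\delta\}+\Lambda(\rho).
$$
If $\delta\ge4C_1r_N$, then $x=\delta\le1$, the indicator vanishes, and $\Delta\lesssim\Lambda(\delta)$. Otherwise, both $x$ and the right side of (6) are of order $\delta_-+r_N$. The last display then gives the claim if $x\le1$, and the bound $\mathcal R\le2$ gives it if $x>1$.

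*Lower bound.* Let now $\rho=\max(\delta,r_N)\le2$. Use (18) with $r=c\rho$ and, if $\delta<0$, also with $r=c\delta_-$. Since $a\rho^{3/2-g}\le\rho$, this gives
$$
\mathcal R\gtrsim\delta_-+a\rho^{3/2-g}.
$$
It remains to prove $\mathcal R\gtrsim b\rho^{1-g}$. If $20\rho>r_0$, this follows from the last display, because $b\le a$.

Otherwise, apply Lemma 5 with $r=20\rho$ and $t=c'br^{-g}$, where $c'\le1/10$ is a small constant. This is allowed because $r^g\ge b$. Also $B_\pm\in\mathcal M_4(\alpha)$, because $\rho\ge\delta$.

Let $M=\lfloor S/4\rfloor$ and $P_0=\operatorname{diag}(B_-,\dots,B_-,I)$, with $M$ copies of $B_-$. Obtain $P_v$ by replacing the $v$-th copy with $B_+$. These matrices are pairwise at distance $\asymp rt\asymp c'b\rho^{1-g}$.

A path never leaves its initial block. If $p_v$ is the mass that $\mu$ gives to block $v$, the argument for (8) therefore gives $\mathrm{KL}(\mathbb P_{P_v},\mathbb P_{P_0})\lesssim Np_vt^2r^{2g}$. Since $\sum_vp_v\le1$, the average divergence is
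$$
\lesssim c'^2Nb^2/S=c'^2\log S .
$$
For $c'$ small enough, (F1) completes the proof. ∎
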